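# Matching Hindsight Dispatch with $d$ Storage Devices and $N$ Exchange Rates Takes a Worst-Case Capacity Factor of $N^{2^{d-1}+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much spare storage capacity is needed, in the worst case, to make up for a lack of foresight. We study linear dispatch of $d$ stores without self-discharge. Each period is observed before the decision, and its feasible energy–cost pairs form a polytope whose edges follow $N$ known directions, called exchanges. Given a state-of-charge (SoC) reference and tolerances, a policy must match the cost of every feasible schedule within those tolerances, while itself staying within $K$ times the tolerances. We prove that the smallest factor that allows sublinear regret in all such models satisfies

$$\left\lfloor \frac{N}{2d-1}\right\rfloor^{2^{d-1}}-1\;\le\;K^\star(d,N)\;\le\;\big(400\,dN\ln(11N)\big)^{2^{d-1}}.$$

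For fixed $d$, the bounds agree up to powers of $\log N$, so each added store doubles the exponent. The upper bound is attained with zero regret by single-period dispatch with a suitably shaped tracking penalty. It does not depend on the horizon, prices, efficiencies or relative sizes of the stores. The lower bound holds for randomized policies that know the input distribution, and it uses stores of widely separated sizes. When the stores start half full and may idle, the same exponent governs the share of hindsight savings that can be guaranteed with no forecast and no added capacity.

## I. Introduction

An isolated microgrid may combine a battery that cycles daily with a hydrogen store that cycles yearly. Its operator must divide energy between them without knowing the weather to come. Qi, Baker and Xu [1] approach this problem in three steps. They convexify the hydrogen conversion curves, learn an SoC reference from hindsight-optimal trajectories, and track the reference with a quadratic penalty. Their aim is sublinear regret against dispatch with perfect foresight.

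A learned reference has some error, and in their analysis that error is paid for in every period. An operator could instead pay once, by leaving room in the stores for departures from the reference. The design question is then how much room is needed, and how this depends on the number of time scales and on the detail of the conversion model.

We answer this question for linear dispatch in which the current period is observed and stores do not self-discharge. The answer involves only the number $d$ of stores and the number $N$ of exchanges. An exchange is a marginal way of trading stored energy against other stored energy or money. Our contributions are the following.

1. *Data-Independent Upper Bound:* We construct a convex tracking penalty under which single-period dispatch costs no more than any feasible schedule within tolerance of the reference. It stays within $(400dN\ln(11N))^{2^{d-1}}$ times the tolerances. This factor is the same for all prices, efficiencies, power ratings and tolerances.
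2. *Lower Bound with the Same Exponent:* Below the factor $\lfloor N/(2d-1)\rfloor^{2^{d-1}}-1$, there are models in which every online policy has linear regret. In particular, $4d-2$ exchanges with coefficients in $\{0,1,-2\}$ can force a doubly exponential factor. These models have widely separated tolerances.
3. *Fixed Hardware:* Suppose that idling is feasible and the stores start half full. For fixed $d$, the share of hindsight savings that can be guaranteed in all models without a forecast is $N^{-2^{d-1}+o(1)}$.

Both bounds have the same cause. A small store can link two exchanges that are offered at different times. To the larger stores, the pair looks like one new exchange. Each time scale can therefore square the number of prices that the next one must distinguish.

Section II reviews earlier work, and Section III sets up the model. Section IV gives the policy and the theorems. Section V applies them, and Section VI discusses their limits. The main proofs are in the Appendix.

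## II. Literature Review

The policy below keeps the architecture of [1], namely a reference and a penalized single-period problem. The online convex optimization algorithm of [1] acts before the current uncertainty is revealed. We solve the penalized problem after observing it, and make no claim about the other timing.

Lyapunov methods give a cost gap per period that shrinks with buffer size, both for stochastic storage [2] and against finite look-ahead on arbitrary inputs [3]. The resulting regret bounds remain linear in the horizon at fixed capacity. Recent sharp results concern one store. Asgari and Neely [4] find the minimax regret against a class of fixed policies. Anunrojwong, Kumar and Kumar [5] find regret rates against hindsight for i.i.d. prices, with capacity proportional to the horizon. For several stores, Li et al. [6] study the procurement cost of causality. Zachary [7] develops non-anticipatory rules for heterogeneous stores, and Angeli, Dong and Strbac [8] show that causal dispatch can fail under partial availability.

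Giving the online algorithm a larger buffer than its benchmark goes back to Sleator and Tarjan [9]. The closest precedents are in adversarial queueing. Anshelevich, Kempe and Kleinberg [10] obtain bounded queues at critical load for one or two commodities. Andrews and Zhang [11] show that infinite rate sets can make stability impossible, whereas finite ones admit stable tracking algorithms. Sharifnassab, Tsitsiklis and Golestani [12] prove horizon-independent perturbation bounds for polyhedral subgradient systems, with constants that depend on the system. We know of no earlier determination of the capacity factor in terms of $d$ and $N$.

Two ideas in our proofs are borrowed. Lyapunov functions whose gradients are adapted to finitely many directions appear in Dupuis and Ishii [13]. Repeated pairwise elimination of one coordinate is the projection step of cylindrical decomposition [14], where it also causes doubly exponential growth. We use standard convex analysis [15] freely.

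## III. Problem Formulation and Preliminaries

### A. Multi-Period Dispatch

Let $h_t\in\mathbb R^d$ be the SoC vector, with $h_0$ given. In period $t=1,\dots,T$, the operator observes a nonempty polytope $P_t\subset\mathbb R^d\times\mathbb R$ and chooses

$$(u_t,c_t)\in P_t,\qquad h_t=h_{t-1}+u_t. \tag{1}$$

Here $u_t$ is the change in stored energy and $c_t$ is the cost. The polytope contains all within-period restrictions, such as power ratings, conversion losses and power balance. It does not contain the energy capacities. A sequence satisfying (1) is a *schedule*.

**Assumption 1.** There are $N\ge1$ known vectors $(a_j,b_j)\in\mathbb R^d\times\mathbb R$ with $a_j\ne0$, the *exchanges*, such that every edge of every $P_t$ is parallel to an exchange or to $(0,1)$.

The polytopes are otherwise arbitrary. Any bounded linear program with fixed coefficients and time-varying right-hand sides satisfies the assumption for some $N$. For one store, $N$ counts the possible marginal prices.

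### B. References and the Capacity Factor

Fix tolerances $\delta_1,\dots,\delta_d>0$, and put $\|x\|_\delta=\max_i|x_i|/\delta_i$. A *model* consists of the exchanges and the tolerances. A reference $\hat h_t$ is revealed together with $P_t$. It may come from any causal procedure, including the kernel regression of [1].

A *comparator* is a schedule $(u_t^\star,c_t^\star)$ that starts from $h_0$ and satisfies $\|h_t^\star-\hat h_t\|_\delta\le1$ for all $t$. It may be chosen with hindsight. We consider only inputs that have a comparator, and define

$$\mathrm{Regret}=\sum_{t=1}^Tc_t-\min_{\text{comparators}}\sum_{t=1}^Tc_t^\star .$$

If the reference is within tolerance of the hindsight optimum, that optimum is a comparator. If there is no forecast, take $\hat h_t=\delta=E/2$ for a capacity vector $E$. The comparators are then exactly the schedules in the box $[0,E]$.

A policy is *$K$-confined* if it always has $\|h_t-\hat h_t\|_\delta\le K$. Without a forecast, this amounts to stores $K$ times as large, with the added range on both sides of the original one.

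Call $K$ *sufficient* for a model if some $K$-confined online policy has worst-case expected regret at most $o(T)$. The policy may randomize and may know $T$. Let $K^\star(d,N)$ be the infimum of the factors that are sufficient for every model with $d$ stores and at most $N$ exchanges.

### C. A Transversal Direction

Write $|\cdot|$ for the Euclidean norm. The following fact will keep our bounds free of condition numbers.

**Proposition 1. Transversality.** Let $\alpha_1,\dots,\alpha_n$ be nonzero vectors in a subspace $V\subseteq\mathbb R^d$, with weights $w_k>0$. Some unit vector $\nu\in V$ has $\alpha_k\cdot\nu\ne0$ for all $k$ and

$$\sum_k w_k\frac{|\alpha_k|}{|\alpha_k\cdot\nu|}\le 8\sqrt d\,\ln(11n)\sum_kw_k .$$

*Proof.* Let $g$ be a standard Gaussian vector in $V$. Each $Y_k=|\alpha_k\cdot g|/|\alpha_k|$ has density at most 1, so

$$\mathbb E\big[Y_k^{-1}\mathbf 1\{Y_k\ge 1/(4n)\}\big]\le\ln(4n)+1\le\ln(11n).$$

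By the union bound and Markov's inequality, each of the following events has probability at most $1/4$:

- some $Y_k$ is less than $1/(4n)$;
- $\sum_k w_kY_k^{-1}\mathbf 1\{Y_k\ge1/(4n)\}>4\ln(11n)\sum_kw_k$;
- $|g|>2\sqrt d$.

Choose $g$ outside all three, and set $\nu=g/|g|$. ∎

## IV. Dispatch Framework and Regret Analysis

The policy has an offline stage, which designs a penalty from the model, and an online stage, which solves one convex program per period. In Sections IV-A and IV-B, store $i$ is measured in units of $\delta_i$. This rescales the exchanges without changing their number, and makes every tolerance equal to 1.

### A. Offline Penalty Design

At shadow prices $\mu\in\mathbb R^d$, exchange $j$ has net cost $\ell_j(\mu)=a_j\cdot\mu+b_j$. We seek a relation between SoC and shadow prices under which a small SoC error cannot reverse the sign of any $\ell_j$.

**Step 1: Elimination.** Let $V_1=\mathbb R^d$, and let $\mathcal L_1$ be the list $\ell_1,\dots,\ell_N$, each with weight 3. For $i=1,\dots,d$, suppose that $\mathcal L_i$ is a list of affine functions $\ell$ with weights $w_\ell$ and nonzero gradients in $V_i$.

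- Choose a unit vector $\nu_i\in V_i$ by Proposition 1, applied to these gradients and weights. If the list is empty, choose any unit vector in $V_i$.
- Multiply each $\ell\in\mathcal L_i$ by a nonzero scalar so that $\nabla\ell\cdot\nu_i=1$, leaving its weight unchanged. Define its *mass* as $m_\ell=w_\ell|\nabla\ell|$. Note that $m_\ell\ge w_\ell$.
- If $i<d$, put $V_{i+1}=V_i\cap\nu_i^\perp$. For each ordered pair $\ell,\ell'\in\mathcal L_i$ with $\nabla\ell\ne\nabla\ell'$, add $\ell-\ell'$ to $\mathcal L_{i+1}$ with weight $4m_\ell w_{\ell'}$.

Repeated entries are kept. Using the normalized functions, define

$$\Psi(\mu)=\sum_{i=1}^d\sum_{\ell\in\mathcal L_i}w_\ell\max\{\ell(\mu),0\}. \tag{2}$$

**Proposition 2. Separation.** The total mass satisfies

$$\sum_{i=1}^d\sum_{\ell\in\mathcal L_i}m_\ell\le\tfrac14\big(192\sqrt d\,N\ln(11N)\big)^{2^{d-1}}. \tag{3}$$

Moreover, if $z\in\partial\Psi(\mu)$, $z'\in\partial\Psi(\mu')$, and $\ell_j(\mu)\ell_j(\mu')<0$ for some $j$, then $|z-z'|\ge1$.

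The proof is in Appendix A. Crossing one hyperplane makes the subgradient jump, but other crossings may cancel the jump. Cancellation requires crossings in both directions, and each opposite pair produces a crossing at the next level. At the last level all gradients are equal, so cancellation is impossible.

**Step 2: Conjugation.** Choose $z_0\in\partial\Psi(0)$, and set

$$\bar\Psi(\mu)=5\sqrt d\,\big[\Psi(\mu)-\Psi(0)-z_0\cdot\mu\big].$$

The conjugate $\bar\Psi^*$ is polyhedral, with compact domain

$$Z=5\sqrt d\,\Big(\sum_\ell[0,w_\ell]\nabla\ell-z_0\Big).$$

Since $\bar\Psi\ge0=\bar\Psi(0)$, we have $0\in Z$ and $\bar\Psi^*\ge0=\bar\Psi^*(0)$. Let $B=\max_Z\bar\Psi^*$ and $\varepsilon_0=d/(8B+8)$. Define

$$\Phi_\varepsilon(x)=\min_{z\in Z}\Big\{\bar\Psi^*(z)+\frac{|x-z|^2}{2\varepsilon}\Big\},\qquad \Phi=\Phi_{\varepsilon_0},\qquad D(x)=\tfrac12\operatorname{dist}(x,Z)^2. \tag{4}$$

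These functions are convex, continuously differentiable and nonnegative, and they vanish at 0. The function $\Phi$ will control cost, and $D$ will control SoC.

**Step 3: Averaging.** The penalty $G(y)$ is the average of $\Phi+D$ over the Euclidean ball of radius $2\sqrt d$ centered at $y$.

### B. Online Dispatch

**Algorithm 1. Shaped Reference Tracking.** In period $t$, observe $P_t$ and $\hat h_t$, and choose any

$$(u_t,c_t)\in\operatorname*{arg\,min}_{(u,c)\in P_t}\ \big\{c+G(h_{t-1}+u-\hat h_t)\big\}. \tag{5}$$

Problem (5) has no SoC constraint. Confinement is a conclusion of the analysis.

### C. Theoretical Analysis of the Capacity Factor

Let $\bar K=\big(400\,dN\ln(11N)\big)^{2^{d-1}}$.

**Theorem 1. Zero Regret at a Data-Independent Factor.** Under Assumption 1, Algorithm 1 satisfies, for every input, every comparator and every $t$,

$$\sum_{s\le t}c_s\le\sum_{s\le t}c_s^\star,\qquad \|h_t-h_t^\star\|_\delta\le\bar K-1 .$$

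In particular, the algorithm is $\bar K$-confined.

The proof is in Appendix B. The policy need not finish at the comparator's SoC. If a shortfall against a terminal contract is charged at $\pi_i$ per unit of store $i$, this adds at most $\bar K\sum_i\pi_i\delta_i$ to the regret, independently of $T$.

**Theorem 2. Lower Bound for All Policies.** Suppose that $n=\lfloor N/(2d-1)\rfloor\ge2$, and put $Q=n^{2^{d-1}}$. For every $K>0$ and $\eta>0$, there are constants $\sigma,C>0$ and a model with $d$ stores and at most $N$ exchanges with the following property. For every $T$ there is a random input, with $\hat h_t=h_0=0$ and $(0,0)\in P_t$ for all $t$, on which:

1. the best comparator has expected cost at most $-\sigma T+C$;
2. every $K$-confined online policy has expected cost at least $-\big(\frac{K}{Q-1}+\eta\big)\sigma T-C$, even if it randomizes and knows the input distribution.

The exchanges have integer coefficients of absolute value at most $n$, and each involves at most two stores.

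The proof is in Appendix C. If $K<Q-1$, then choosing $\eta$ small makes the expected regret linear in $T$. Together, the two theorems give our main result.

**Theorem 3. The Capacity Factor.** For all $d,N\ge1$,

$$\left\lfloor \frac{N}{2d-1}\right\rfloor^{2^{d-1}}-1\le K^\star(d,N)\le\big(400\,dN\ln(11N)\big)^{2^{d-1}}.$$

Hence $K^\star(d,N)=N^{2^{d-1}+o(1)}$ for fixed $d$ as $N\to\infty$.

(The lower bound is trivial when $n\le1$.) Since Theorem 1 gives zero regret and Theorem 2 excludes even $o(T)$ regret, both requirements have the same exponent.

## V. Analytical Case Study

### A. The Hydrogen–Battery Microgrid

The convexified model of [1] has $d=2$. Five variables lie in intervals: renewable output, load shedding, diesel output, battery charge and battery discharge. The electrolyzer and the fuel cell each operate in a polygon with at most $M$ vertices. The product of these sets has at most $k=2M+5$ edge directions.

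Power balance cuts this product with one hyperplane. Each edge of the section is either an edge of the product or the intersection of the hyperplane with a two-dimensional face. The section therefore has at most $k+\binom k2$ edge directions. Every edge of a linear image of a polytope is parallel to the image of an edge. Thus Assumption 1 holds with

$$N\le(M+3)(2M+5).$$

Theorem 1 gives zero regret at a factor $O(M^4\log^2M)$. This holds for all loads and renewable outputs that admit a comparator, and for all prices, efficiencies and ratios of battery to hydrogen tolerance. Outages that shrink the intervals or scale the polygons create no new directions, so the penalty need not be redesigned. If some comparator sheds no load, shedding can be fixed at zero in $P_t$, and the theorem still applies.

### B. Dispatch on Fixed Hardware

**Corollary 1. Share of Hindsight Savings.** Suppose that Assumption 1 holds, the stores have capacities $E_i$ with $0<h_{0,i}<E_i$, and each $P_t$ contains an idle point $(0,c_t^0)$. Suppose that the reference is within tolerance of a hindsight-optimal schedule in $[0,E]$. Put

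$$\epsilon=\max_i\frac{\delta_i}{\min\{h_{0,i},E_i-h_{0,i}\}}.$$

Then an online policy stays in $[0,E]$ and obtains at least $1/(1+\bar K\epsilon)$ of the hindsight savings relative to idling, on every such input.

*Proof.* Run Algorithm 1 virtually. By Theorem 1, its SoC stays in $[-\bar K\delta,E+\bar K\delta]$, and its savings are at least the hindsight savings. With $\kappa=1/(1+\bar K\epsilon)$, execute $\kappa(u_t,c_t)+(1-\kappa)(0,c_t^0)\in P_t$. This multiplies the savings by $\kappa$. The executed SoC is $\kappa h_t+(1-\kappa)h_0$. It lies in $[0,E]$ because $(1-\kappa)\min\{h_{0,i},E_i-h_{0,i}\}\ge\kappa\bar K\delta_i$. ∎

For stores that start half full, $\hat h_t=\delta=E/2$ gives the share $1/(1+\bar K)$ with no forecast. Conversely, Theorem 2 with $K=1$, translated by $\delta=E/2$, shows that no share above $1/(Q-1)$ can be guaranteed in all models. This remains true if an additive $o(T)$ loss is allowed. For fixed $d$, the optimal guaranteed share is therefore $N^{-2^{d-1}+o(1)}$.

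### C. Why the Penalty Must Be Shaped

A quadratic penalty $\theta|h_t-\hat h_t|^2$ cannot give a data-independent factor. Take one store, $\hat h_t=0$, ample power, and prices in $\{0,p,1\}$ with $0<p<1$. At price $p_t$, quadratic tracking chooses $h_t=-p_t/(2\theta)$.

When the price alternates between 0 and $p$, this policy earns $p^2/(2\theta)$ per cycle, while a comparator earns $2\delta p$. Sublinear regret thus requires $1/(2\theta)\ge2\delta/p$. One period at price 1 then produces $|h_t|\ge2\delta/p$. The required factor is unbounded as $p\to0$, although $N=3$.

## VI. Conclusion and Discussion

In linear dispatch with $d$ stores and $N$ exchanges, the worst-case capacity factor needed to match hindsight is $N^{2^{d-1}+o(1)}$ for fixed $d$. It is polynomial in $N$ regardless of the numerical data, and its exponent doubles with each store.

The result is a scaling law and should not be used as a sizing rule. The constants in $\bar K$ are large, and we do not claim that $G$ can be evaluated efficiently. The lower bound is a worst case over models, so a particular microgrid, including that of [1], may need far less. Self-discharge, ramp limits and SoC-dependent costs are outside the model. Whether the logarithms in Theorem 3 can be removed remains open.

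## Appendix

### A. Proof of Proposition 2

**(1) Total Mass.** Let $W_i$ and $S_i$ be the total weight and mass of $\mathcal L_i$, and put $L=8\sqrt d\ln(11N)$. The list $\mathcal L_i$ has at most $N^{2^{i-1}}$ entries, so Proposition 1 gives $S_i\le2^{i-1}LW_i$. By construction, $W_1=3N$ and

$$W_{i+1}\le4S_iW_i\le2^{i+1}LW_i^2 .$$

Hence $U_i=2^{i+2}LW_i$ satisfies $U_1=24NL$, $U_{i+1}\le U_i^2$ and $S_i\le U_i/8$. Therefore

$$\sum_iS_i\le\tfrac18\sum_{i=1}^dU_1^{2^{i-1}}\le\tfrac14U_1^{2^{d-1}},$$

which is (3).

**(2) Removing Ties.** Assign a random offset $\zeta_\ell$ to each normalized entry. On $\mathcal L_1$, it is uniform on $[-1,1]$. For an entry $(\ell-\ell')/\beta$, where $\beta$ is the normalizing scalar, it has the law of $(\zeta_\ell-\zeta_{\ell'})/\beta$ with the two terms independent. All offsets are bounded and have no atoms. For $\eta>0$, define

$$\Psi_\eta(\mu)=\sum_\ell w_\ell\,\mathbb E\max\{\ell(\mu)+\eta\zeta_\ell,0\}.$$

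This function is convex and differentiable, and it converges uniformly to $\Psi$ as $\eta\to0$.

Given $z\in\partial\Psi(\mu)$, let $\mu_\eta$ minimize $\Psi_\eta(\xi)-z\cdot\xi+\frac12|\xi-\mu|^2$ over $\xi$. With $\Psi$ in place of $\Psi_\eta$, the minimizer would be $\mu$. Strong convexity and uniform convergence give $\mu_\eta\to\mu$. Consequently

$$\nabla\Psi_\eta(\mu_\eta)=z-(\mu_\eta-\mu)\to z .$$

Define $\mu'_\eta$ in the same way from $(\mu',z')$. Put

$$q_\ell=\Pr\big(\ell(\mu_\eta)+\eta\zeta_\ell>0\big)-\Pr\big(\ell(\mu'_\eta)+\eta\zeta_\ell>0\big),$$

so that

$$\Delta:=\nabla\Psi_\eta(\mu_\eta)-\nabla\Psi_\eta(\mu'_\eta)=\sum_\ell w_\ell q_\ell\nabla\ell .$$

For all small $\eta$, the entry coming from $\ell_j$ has $|q_\ell|=1$. It suffices to prove that $|\Delta|>1$ for these $\eta$.

**(3) Opposite Crossings.** Since the offsets have no atoms, $|q_\ell|$ is the probability that $\ell+\eta\zeta_\ell$ has strictly opposite signs at $\mu_\eta$ and $\mu'_\eta$. A nonzero $q_\ell$ has the sign of $\nabla\ell\cdot(\mu_\eta-\mu'_\eta)$.

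Suppose that $\ell,\ell'\in\mathcal L_i$, with $i<d$, satisfy $q_\ell>0>q_{\ell'}$. Their gradients differ, so both $\ell-\ell'$ and $\ell'-\ell$ enter $\mathcal L_{i+1}$. Whenever the two perturbed functions both change sign, they do so in opposite directions, and their difference also changes sign. By independence, each of the two new entries therefore has

$$|q|\ge|q_\ell|\,|q_{\ell'}|. \tag{6}$$

**(4) Induction over Levels.** Define

$$A_i^\pm=\sum_{\ell\in\mathcal L_i:\ \pm q_\ell>0}w_\ell|q_\ell|,\qquad M_i^\pm=\sum_{\ell\in\mathcal L_i:\ \pm q_\ell>0}m_\ell|q_\ell|.$$

Put $A_i=A_i^++A_i^-$, $M_i=M_i^++M_i^-$ and $B_i=1+\sum_{k<i}M_k$. Note that $M_i\ge A_i$.

Suppose that $|\Delta|\le1$, and consider $\Delta\cdot\nu_i$. Level $i$ contributes $A_i^+-A_i^-$. Later levels contribute zero, because their gradients are orthogonal to $\nu_i$. Earlier levels contribute at most $\sum_{k<i}M_k$ in absolute value. Hence

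$$|A_i^+-A_i^-|\le B_i. \tag{7}$$

We claim that $A_i\ge3B_i$ for all $i$. This holds for $i=1$, because one entry has weight 3 and $|q_\ell|=1$. If it holds for some $i<d$, then (7) gives $A_i^\pm\ge B_i\ge1$. By (6) and the choice of weights,

$$A_{i+1}\ge4\big(M_i^+A_i^-+M_i^-A_i^+\big)\ge4M_i .$$

Also $B_{i+1}=B_i+M_i\le\frac43M_i$, since $M_i\ge A_i\ge3B_i$. The claim follows.

At $i=d$, the claim and (7) give $A_d^+\ge1$ and $A_d^-\ge1$. But $V_d$ is a line, so every entry of $\mathcal L_d$ has gradient $\nu_d$. All nonzero $q_\ell$ at this level thus have the same sign, a contradiction. Hence $|\Delta|>1$, and letting $\eta\to0$ gives $|z-z'|\ge1$. ∎

### B. Proof of Theorem 1

We work in units of $\delta_i$. Let $\Pi$ be the Euclidean projection onto $Z$.

**(1) Agreement of Signs.** Let $z_\varepsilon(x)$ be the minimizer in (4). The Moreau envelope satisfies

$$\nabla\Phi_\varepsilon(x)=\frac{x-z_\varepsilon(x)}{\varepsilon},\qquad z_\varepsilon(x)\in\partial\bar\Psi\big(\nabla\Phi_\varepsilon(x)\big). \tag{8}$$

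Use the projection inequality, and then compare with $z=\Pi x$ in (4). This gives

$$|z_\varepsilon(x)-\Pi x|^2\le|x-z_\varepsilon(x)|^2-|x-\Pi x|^2\le2\varepsilon B. \tag{9}$$

The right side is at most $d/4$ when $\varepsilon\le\varepsilon_0$. Since $\Pi$ is nonexpansive, it follows that

$$|z_\varepsilon(x)-z_{\varepsilon'}(x')|\le4\sqrt d\quad\text{whenever }|x-x'|\le3\sqrt d\text{ and }\varepsilon,\varepsilon'\le\varepsilon_0 .$$

For $\bar\Psi$, Proposition 2 gives separation $5\sqrt d$. Fix $(a,b)=\pm(a_j,b_j)$. By (8), for such $x,x',\varepsilon,\varepsilon'$, the numbers $a\cdot\nabla\Phi_\varepsilon(x)+b$ and $a\cdot\nabla\Phi_{\varepsilon'}(x')+b$ cannot have strictly opposite signs.

By (8) and (9), $\varepsilon\nabla\Phi_\varepsilon(x)\to x-\Pi x=\nabla D(x)$ as $\varepsilon\to0$. So if $a\cdot\nabla D(x)$ is nonzero, it has the sign of $a\cdot\nabla\Phi_\varepsilon(x)+b$ for all small $\varepsilon$. Therefore, when $|x-x'|\le3\sqrt d$, no two of the numbers

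$$a\cdot\nabla\Phi(x)+b,\qquad a\cdot\nabla D(x),\qquad a\cdot\nabla\Phi(x')+b,\qquad a\cdot\nabla D(x') \tag{10}$$

have strictly opposite signs.

**(2) Robustness of the Penalty.** We claim that, for $|x-y|\le\sqrt d$,

$$a\cdot\nabla G(y)+b\ge0\quad\Longrightarrow\quad a\cdot\nabla\Phi(x)+b\ge0\ \text{ and }\ a\cdot\nabla D(x)\ge0. \tag{11}$$

Suppose that one of the two numbers on the right is negative. Every $x'$ in the ball of radius $2\sqrt d$ around $y$ is within $3\sqrt d$ of $x$. By (10), the continuous function $a\cdot\nabla(\Phi+D)(x')+b$ is nonpositive on this ball. It is negative at the interior point $x$. Its average, which equals $a\cdot\nabla G(y)+b$, is then negative. This proves (11). The implication is trivial when $a=0$.

**(3) One Period.** Fix a comparator. Put $x_t=h_t-h_t^\star$ and $y_t=h_t-\hat h_t$, so that $|x_t-y_t|\le\sqrt d$.

The cone of feasible directions at any point of a polytope is generated by directions parallel to edges. Indeed, if the point is in the relative interior of a face $F$, this cone is the cone at a vertex of $F$ plus the linear space parallel to $F$. Both summands are generated by edge directions.

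Thus $(u_t^\star-u_t,\ c_t^\star-c_t)$ is a nonnegative combination of directions $(a,b)$ that are feasible at $(u_t,c_t)$. Each has the form $\pm(a_j,b_j)$ or $(0,\pm1)$. Optimality in (5) gives $a\cdot\nabla G(y_t)+b\ge0$ for each of them. Apply (11) and take the same combination. Since $u_t^\star-u_t=x_{t-1}-x_t$, we obtain

$$(x_{t-1}-x_t)\cdot\nabla\Phi(x_t)\ge c_t-c_t^\star,\qquad (x_{t-1}-x_t)\cdot\nabla D(x_t)\ge0 .$$

By convexity,

$$c_t-c_t^\star\le\Phi(x_{t-1})-\Phi(x_t),\qquad D(x_t)\le D(x_{t-1}).$$

**(4) Summation.** We have $x_0=0$ and $\Phi\ge0=\Phi(0)$. Summing the first inequality gives $\sum_{s\le t}(c_s-c_s^\star)\le0$. The second gives $D(x_t)=0$, so $x_t\in Z$. Since $0\in Z$, (3) yields

$$\|x_t\|_\infty\le\operatorname{diam}Z\le\tfrac54\sqrt d\,\big(192\sqrt d\,N\ln(11N)\big)^{2^{d-1}}\le\bar K-1. \qquad ∎$$

### C. Proof of Theorem 2

We use the smaller stores to present $Q$ different prices to store $d$. We then let the price follow a random walk.

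**(1) Routes.** Let $e_1,\dots,e_d$ be the standard basis, and put $e_0=0$. Let $g_i=n^{2^{i-1}}$, so that $g_{i+1}=g_i^2$ and $g_d=Q$. A *level-$i$ route* is a triple $\rho=(k,l,b)$ with

$$k\in\{0\}\cup\{i,\dots,d\},\qquad l\in\{i,\dots,d\},\qquad k\ne l,\qquad b\in\{0,\dots,g_i-1\}.$$

Its vector is $v(\rho)=(e_l-g_ie_k,\ b)\in\mathbb R^{d+1}$. This vector vanishes in coordinates $1,\dots,i-1$ and has sup norm at most $Q$.

Given a level-$(i+1)$ route $\rho=(k,l,b)$, write $b=g_ib'+b''$ with $0\le b',b''<g_i$. Its *children* are the level-$i$ routes $\rho'=(k,i,b')$ and $\rho''=(i,l,b'')$. They satisfy

$$v(\rho)=g_i\,v(\rho')+v(\rho''). \tag{12}$$

The *roots* are the level-$d$ routes $(0,d,p)$ for $p=0,\dots,Q-1$. Their vectors are $(e_d,p)$.

Every level-1 route reached from a root has $k=1$ or $l=1$. There are at most $(2d-1)n\le N$ such routes, and their vectors are the exchanges of the model.

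**(2) Sessions and Tolerances.** Let $R\ge2$ be an integer, to be chosen large. Put $\tau_0=0$ and $\tau_i=R^i$ for $i\ge1$, and set

$$\delta_i=4Q\tau_i\quad(i<d),\qquad \delta_d=\tfrac12\tau_d+4Q\tau_{d-1}.$$

The *session* of a level-1 route $\rho$ is a single period with $P_t=\{s\,v(\rho):|s|\le\tau_1\}$. The session of a level-$(i+1)$ route consists of $g_iR$ repetitions of the session of $\rho'$ followed by the session of $\rho''$. All root sessions have the same length $T_0$.

A two-sided segment does not require a reversible converter. It arises when a fixed surplus is divided between two lossy chargers, and each store also serves a local load equal to its intake under an even division.

Let $X\in\mathbb R^{d+1}$ be the SoC vector with cumulative cost appended.

**(3) What a Comparator Can Do.** In a level-$i$ session for $\rho$, a schedule can change $X$ by exactly $s\,v(\rho)$ for any $|s|\le\tau_i$. We call this a trade of size $s$. The claim is immediate for $i=1$. At level $i+1$, trade $s/R$ along $\rho'$ and $s/(g_iR)$ along $\rho''$ in each repetition. Both sizes are at most $\tau_i$ in absolute value, and (12) gives the required total.

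The same induction describes intermediate times. During a level-$i$ session, the displacement of $X$ is $\vartheta s\,v(\rho)$ for some $\vartheta\in[0,1]$, plus at most two terms from each level $j<i$. A level-$j$ term is a level-$j$ route vector multiplied by a number of absolute value at most $\tau_j$. In the induction step, the two new terms are the completed first half of the current repetition and the main term of the current child session.

Now consider consecutive root sessions, and any targets $y_r\in[-\tau_d/2,\tau_d/2]$ for store $d$, with $y_0=0$. In session $r$, trade $y_r-y_{r-1}$. Every store $j<d$ is at zero between root sessions, and only terms of level at most $j$ affect it. Its absolute SoC is therefore at most

$$2Q(\tau_1+\dots+\tau_j)\le4Q\tau_j=\delta_j .$$

Store $d$ stays within $4Q\tau_{d-1}$ of the interval between $y_{r-1}$ and $y_r$. This schedule is thus a comparator. At root price $p$, session $r$ costs exactly $p(y_r-y_{r-1})$.

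**(4) What a Confined Policy Can Do.** We claim that, for any $K$-confined schedule, the change in $X$ over a level-$i$ session has the form

$$s\,v(\rho)+\xi,\qquad s\in\mathbb R,\qquad \|\xi\|_\infty\le\omega_i\tau_i, \tag{13}$$

where $\omega_1=0$ and $\omega_{i+1}=8KQ^2/R+4Q^2\omega_i$.

The case $i=1$ is immediate. At level $i+1$, sum (13) over the $2g_iR$ child sessions. The change in $X$ is

$$s'v(\rho')+s''v(\rho'')+\xi',\qquad \|\xi'\|_\infty\le2Q\,\omega_i\tau_{i+1}.$$

Coordinate $i$ of this change is $s'-g_is''+\xi'_i$. By confinement, its absolute value is at most $2K\delta_i$. Hence $|s'-g_is''|\le2K\delta_i+\|\xi'\|_\infty$.

By (12), the change equals $s''v(\rho)+\xi$, where $\xi=(s'-g_is'')v(\rho')+\xi'$. Therefore

$$\|\xi\|_\infty\le2KQ\delta_i+(Q+1)\|\xi'\|_\infty\le8KQ^2\tau_i+4Q^2\omega_i\tau_{i+1}=\omega_{i+1}\tau_{i+1}.$$

This proves the claim.

For fixed $K$, $d$ and $n$, we have $\omega_d\to0$ as $R\to\infty$. In a root session with price $p\le Q-1$, (13) gives

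$$\big|\text{cost}-p\cdot(\text{change in store }d)\big|\le Q\,\omega_d\tau_d. \tag{14}$$

**(5) The Random Input.** Use $J=\lfloor T/T_0\rfloor$ root sessions, followed by periods with $P_t=\{(0,0)\}$. We may assume $J\ge1$, since smaller horizons are absorbed in $C$.

Let $p_1$ be uniform on $\{0,\dots,Q-1\}$. Each later price moves up or down by 1 with equal probability, and stays where it is if the move would leave this set. Every $p_r$ is then uniform, and

$$\mathbb E[p_{r+1}-p_r\mid p_1,\dots,p_r]=\tfrac12\big(\mathbf 1\{p_r=0\}-\mathbf 1\{p_r=Q-1\}\big),\qquad \mathbb E|p_{r+1}-p_r|=\frac{Q-1}{Q}. \tag{15}$$

If $y_r$ is the SoC of store $d$ after session $r$, summation by parts gives

$$-\sum_{r=1}^Jp_r(y_r-y_{r-1})=\sum_{r=1}^{J-1}y_r(p_{r+1}-p_r)-p_Jy_J. \tag{16}$$

The comparator of step (3) can choose $y_r=\frac12\tau_d\operatorname{sign}(p_{r+1}-p_r)$ for $r<J$, and $y_J=0$. By (15) and (16), its expected cost is

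$$-(J-1)\,\frac{\tau_d(Q-1)}{2Q}.$$

This proves part 1 with $\sigma=\tau_d(Q-1)/(2QT_0)$.

For a $K$-confined online policy, $y_r$ depends only on $p_1,\dots,p_r$ and on the policy's own randomness, and $|y_r|\le K\delta_d$. By (15),

$$\mathbb E[y_r(p_{r+1}-p_r)]\le K\delta_d/Q .$$

By (14) and (16), the policy's expected cost is at least

$$-J\Big(\frac{K\delta_d}{Q}+Q\,\omega_d\tau_d\Big)-QK\delta_d .$$

As $R\to\infty$, we have $\delta_d/\tau_d\to\frac12$ and $\omega_d\to0$. The expression in parentheses, divided by $\sigma T_0$, therefore tends to $K/(Q-1)$. Fix $R$ so that this ratio is at most $K/(Q-1)+\eta$. This proves part 2. ∎
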